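# Optimal worst-case rates of strong convergence for split feasibility problems with strongly convex Bregman kernels

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 65K05, 90C25, 90C60

**Keywords:** Split feasibility problem; Bregman projection; Strong convergence; Convergence rate; Lower complexity bound

**Abstract.** We study consistent split feasibility problems in real Hilbert spaces when the two sets are available only through Bregman projections. The kernels $f$ and $g$ are continuous, differentiable and strongly convex, and the kernel $g$ on the image space is bounded on bounded sets. We give a self-adaptive algorithm that converges strongly to the Bregman projection of the initial point onto the solution set. Its error is bounded in terms of two moduli, which always exist and need not be known. If $\nabla g$ is $(p-1)$-Hölder on bounded sets, $1<p\le2$, and a variational source condition of order $\gamma\in(0,1]$ holds, the error after $N$ projections is $O(N^{-2\gamma/(4-p\gamma)})$. For every such $p$ we construct a kernel for which no deterministic or randomized method has a better worst-case order. The lower bound also covers general moduli.

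## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C: Ax\in Q\}.\tag{1.1}$$
The basic method is Byrne's CQ algorithm [2],
$$x_{n+1}=P_C\big(x_n-\alpha A^*(I-P_Q)Ax_n\big),$$
where $P_C$ and $P_Q$ are metric projections. López et al. [3] showed how to choose its step size without knowing $\|A\|$.

Bregman projections allow the geometry to be adapted to the sets; see [4,5]. Our starting point is the main theorem of Liu, Li and Tan [6, Theorem 1]. They consider strongly convex Legendre kernels $f$ and $g$ that are bounded and uniformly Fréchet differentiable on bounded sets. Their theorem asserts that an inertial Halpern iteration, built from the Bregman projections $\Pi_C^f$ and $\Pi_Q^g$, converges strongly to $x^\dagger:=\Pi_\Gamma^fx_0$. It gives no rate. For related Bregman iterations, Pischke and Kohlenbach [7] obtained rates of asymptotic regularity and metastability. Pinto and Pischke [8] obtained rates for Dykstra's method under additional regularity.

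More is known when $P_Q$ is available. If a Lagrange multiplier exists, accelerated dual and primal–dual methods approach $x^\dagger$ at the rate $O(1/N)$ [9–11]; see [12] for noisy data. Under Hölderian error bounds, Song, Shi and Jiang [13] recently derived sharp regularization estimates, and accelerated complexity bounds, for convex bilevel problems. When applied to (1.1), these methods evaluate $P_Q$, which the setting of [6] does not supply. Pokutta [14] determined the optimal rate when metric projections are replaced by linear minimization over a strongly convex set. We ask the corresponding question here: *How fast can one converge strongly to $x^\dagger$ using only Bregman projections, and how does the answer depend on the kernels?*

We assume that $\Gamma\neq\emptyset$, that both kernels are continuous, Gâteaux differentiable and strongly convex, and that $g$ is bounded on bounded sets. Our contributions are as follows.

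(i) We obtain the conclusion of [6, Theorem 1], by a different algorithm, without uniform differentiability of either kernel. The algorithm uses no constants of the problem. Example 2 shows that the line search of [6] may fail to terminate under the hypotheses stated there.

(ii) Let $\omega$ be a modulus of smoothness of $g$, and let $m$ be a modulus describing the conditioning of the problem; see (3.1) and (3.2). Up to a constant factor, the error after $N$ projections is at most the solution $\varepsilon_N$ of
$$\sqrt{\omega(\varepsilon_N)}=N\,m(\varepsilon_N^2).\tag{1.2}$$
No constraint qualification is needed, and no logarithmic factor is lost (Theorem 1).

(iii) For each $\omega$ with $\omega(t)\ge t^2$ and $\omega(t)=o(t)$ at $0$, we construct one kernel $g$ for which (1.2) is the optimal worst-case order, for every $m$ and among all randomized methods (Theorem 2). The hard set $Q$ depends on $N$.

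For example, if a multiplier exists and $\nabla g$ is $(p-1)$-Hölder on bounded sets, the optimal worst-case order is $N^{-2/(4-p)}$. At $p=2$ our exponents agree with those known for metric projections [9–11,13], and we do not claim them as new. The new point is the exact dependence on the smoothness of $g$. In particular, Bregman projections onto $Q$ can be polynomially less effective than metric ones, whereas the smoothness of $f$ does not enter (1.2).

Section 2 collects the tools. Section 3 contains the algorithm and both theorems, Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $B(y,R)$ for a closed ball. A vector $v$ is *normal to $Q$ at* $w\in Q$ if $\langle v,y-w\rangle\le0$ for all $y\in Q$.

**Definition 1.** Let $f$ be continuous, Gâteaux differentiable and $\delta$-strongly convex on a Hilbert space. Its Bregman distance is
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac\delta2\|x-y\|^2 .$$
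The Bregman projection $\Pi_C^fy$ is the minimizer of $D_f(\cdot,y)$ over $C$.

**Lemma 1** (see [15]).

(i) *Let $\phi$ be proper, lower semicontinuous and $\delta$-strongly convex. Then its conjugate $\phi^*$ is Fréchet differentiable, $\nabla\phi^*(\xi)$ is the unique minimizer of $\phi-\langle\xi,\cdot\rangle$, and*
$$\delta\|\nabla\phi^*(\xi)-\nabla\phi^*(\xi')\|^2\le\langle\xi-\xi',\nabla\phi^*(\xi)-\nabla\phi^*(\xi')\rangle .$$

(ii) *If $\nabla h$ is $L$-Lipschitz, then $h(v)\ge h(\mu)+\langle\nabla h(\mu),v-\mu\rangle-\frac L2\|v-\mu\|^2$.*

In particular, $\Pi_C^f\nabla f^*(\xi)$ minimizes $f-\langle\xi,\cdot\rangle$ over $C$ and is $\delta^{-1}$-Lipschitz in $\xi$.

**Definition 2.** A *smoothness modulus* is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing. We put $\omega(0)=0$. A *margin modulus* is a continuous function $m:(0,\infty)\to(0,\infty)$ such that $m(s)/s$ is nondecreasing.

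Put $\mathcal N(\varepsilon):=\sqrt{\omega(\varepsilon)}/m(\varepsilon^2)$. This function is continuous and $\varepsilon\mathcal N(\varepsilon)$ is nonincreasing. Hence $\mathcal N$ is a decreasing bijection of $(0,\infty)$, equation (1.2) has a unique solution, and $\varepsilon_N\to0$. For $k\ge1$,
$$k\,\omega(t)\le\omega(kt)\le k^2\omega(t),\qquad \mathcal N(k\varepsilon)\le\mathcal N(\varepsilon)/k.\tag{2.1}$$

The next two lemmas are used only for the lower bound. The first adapts the classical Chebyshev argument of Nemirovsky [16] to rational functions.

**Lemma 2.** *Let $N\ge1$, $d=3N$, $\Lambda>0$ and $\sigma=\Lambda/(2d+1)$. There are points $a_0,\dots,a_d\in[\sigma^2,\Lambda^2]$ and positive weights $\pi_i$ with sum $1$ such that*
$$\sum_{i=0}^d\pi_i\frac{|P(a_i)|}{q(a_i)}\ge\frac38$$
*for every polynomial $P$ with $\deg P\le2N$ and $P(0)=1$, and every $q(a)=\prod_{j=1}^N(1+a/\kappa_j)$ with all $\kappa_j\ge8\Lambda^2$.*

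**Proof.** Let $\mathcal T$ be the Chebyshev polynomial of degree $d$ transferred to $[\sigma^2,\Lambda^2]$. Let $a_0<\dots<a_d$ be its extremal points, with Lagrange basis $l_i$. Both $l_i(0)$ and $\mathcal T(a_i)=\pm1$ alternate in sign, so
$$\sum_i|l_i(0)|=|\mathcal T(0)|=\cosh\Big(d\log\frac{\Lambda+\sigma}{\Lambda-\sigma}\Big)\le\cosh1<2 .$$
Take $\pi_i$ proportional to $|l_i(0)|$.

Let $\tilde q$ be the Taylor polynomial of degree $N$ of $1/q$ at $0$. On the complex disc $|a|\le4\Lambda^2$ we have $|1/q|\le2^N$. For $0\le a\le\Lambda^2$, Cauchy's estimates and $q(a)\le2^N$ give
$$\Big|\tilde q(a)-\frac1{q(a)}\Big|\le\sum_{k>N}2^N4^{-k}=\frac{2^{-N}}3\le\frac1{3q(a)} .$$
Since $\deg(P\tilde q)\le d$, interpolation yields
$$1=\sum_il_i(0)P(a_i)\tilde q(a_i)\le\frac83\sum_i\pi_i\frac{|P(a_i)|}{q(a_i)}.\qquad\square$$

The following simulation principle is familiar from lower bounds for matrix–vector queries [17,18].

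**Lemma 3.** *Let $U$ be a Haar-distributed orthogonal map of a finite-dimensional Euclidean space $E$. A procedure builds finitely many pairs $(b_k,Ub_k)$. Following a fixed schedule, it chooses either $b_k$ (a forward step) or $Ub_k$ (a backward step) as a measurable function of the earlier pairs, and is told the other vector. Then the law of the pairs can be realized together with independent standard Gaussian vectors $\chi_1,\chi_2,\dots$ in $E$ so that $b_k\in\operatorname{span}\{b_1,\dots,b_{k-1},\chi_j\}$ whenever step $k$ is the $j$-th backward step.*

**Proof.** Let $W=\operatorname{span}\{b_1,\dots,b_{k-1}\}$. Conditionally on the earlier pairs, $U|_W$ is known and $U|_{W^\perp}$ is a uniformly distributed isometry onto $(UW)^\perp$. This follows by induction. The next chosen vector is fixed under the conditioning, and a uniform isometry conditioned on the image or preimage of a unit vector is uniform between the orthogonal complements.

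In a backward step, therefore, $P_{W^\perp}b_k$ has known length and, if nonzero, a uniform direction in $W^\perp$. Generate this direction as that of $P_{W^\perp}\chi_j$, and use independent randomness for the forward steps. □

## 3. Algorithm and convergence analysis

### 3.1. The algorithm and its rate

We use the following conditions, which are implied by (A1)–(A4) of [6] for linear $A$.

- **(B1)** $A$ is bounded and linear, and $\Gamma\ne\emptyset$.
- **(B2)** $f:H_1\to\mathbb R$ is continuous, Gâteaux differentiable and $\delta_1$-strongly convex.
- **(B3)** $g:H_2\to\mathbb R$ is Gâteaux differentiable, $\delta_2$-strongly convex and bounded on bounded sets.

Fix $x_0\in H_1$ and put
$$F:=D_f(\cdot,x_0),\quad F^\dagger:=F(x^\dagger),\quad L:=1+\|A\|^2/\delta_1,\quad \mathcal B:=B\big(Ax^\dagger,7L\sqrt{F^\dagger}\big).$$
The letter $c$ denotes positive constants that depend only on $\|A\|$, $\delta_1$ and $\delta_2$. Rates are expressed through moduli $\omega$ and $m$ satisfying
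$$D_g(y,y')\le\omega(\|y-y'\|)\qquad(y,y'\in\mathcal B),\tag{3.1}$$
$$\operatorname{dist}(Ax,Q)\ge m\big(F^\dagger-F(x)\big)\qquad(x\in C,\ F(x)<F^\dagger).\tag{3.2}$$
Inequality (3.2) is a form of variational source condition. As in regularization theory [19], it is not an additional assumption; compare also the value function in [13].

**Lemma 4.** *Under (B1)–(B3), there are a smoothness modulus and a margin modulus satisfying (3.1) and (3.2).*

**Proof.** A convex function that is bounded on bounded sets is Lipschitz on bounded sets. So $\omega(t)=Mt$ works for large $M$.

For $s>0$ let
$$m_0(s):=\inf\{\operatorname{dist}(Ax,Q):x\in C,\ F(x)\le F^\dagger-s\},$$
with $\inf\emptyset=\infty$. The admissible set is weakly compact and disjoint from $\Gamma$, and $\operatorname{dist}(A\cdot,Q)$ is weakly lower semicontinuous. Hence $m_0(s)>0$. Replacing $x$ by $x^\dagger+\theta(x-x^\dagger)$ shows that $m_0(\theta s)\le\theta m_0(s)$ for $0<\theta\le1$. Therefore $m(s):=\int_0^s\min\{1,m_0(u)/u\}\,du$ is a margin modulus with $m\le m_0$. □

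For $\rho\ge1$, $\alpha\in(0,1]$ and $b,\lambda\in H_2$, define
$$X(\lambda):=\Pi_C^f\nabla f^*\big(\nabla f(x_0)-A^*\lambda\big),\qquad Y(\lambda):=\Pi_Q^g\nabla g^*\big(\nabla g(b)+\lambda/\alpha\big).$$
These points minimize $F+\langle\lambda,A\cdot\rangle$ over $C$ and $\alpha D_g(\cdot,b)-\langle\lambda,\cdot\rangle$ over $Q$, respectively. Put
$$\begin{aligned}
J_\rho(x,y)&:=F(x)+\tfrac\rho2\|Ax-y\|^2,\\
h_\rho(\lambda)&:=F(X(\lambda))+\langle\lambda,AX(\lambda)\rangle-\tfrac1{2\rho}\|\lambda\|^2,\\
\Theta(\lambda)&:=h_\rho(\lambda)+\alpha D_g(Y(\lambda),b)-\langle\lambda,Y(\lambda)\rangle .
\end{aligned}$$
By Lemma 1, $h_\rho$ is concave with $L$-Lipschitz gradient. Likewise $\Theta$ is concave, and
$$\nabla\Theta(\lambda)=AX(\lambda)-Y(\lambda)-\lambda/\rho$$
is Lipschitz with constant $L_\alpha:=L+1/(\alpha\delta_2)$.

---

**Algorithm 1** (Accelerated Bregman projection algorithm with a moving anchor)

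**Step 1.** Compute $x_1=\Pi_C^fx_0$. If $\Pi_Q^gAx_1=Ax_1$, stop. Otherwise set $n=2$.

**Step 2.** Set $\rho=4^{n-1}$, $b=Ax_{n-1}$ and $\alpha=1$.

**Step 3.** Set $S=0$, $\tau=1$, $\mu=\nu=0$ and $(\tilde x,\tilde y)=(0,0)$. While $S<7\rho$, do the following. Let $a>0$ solve $a^2=\tau(S+a)$, and put $\theta=a/(S+a)$ and $u=(1-\theta)\mu+\theta\nu$. If
$$\Theta\big(u+\tau\nabla\Theta(u)\big)\ge\Theta(u)+\tfrac\tau2\|\nabla\Theta(u)\|^2\tag{3.3}$$
fails, halve $\tau$. If it holds, update
$$\mu:=u+\tau\nabla\Theta(u),\qquad\nu:=\nu+a\nabla\Theta(u),\qquad S:=S+a,$$
$$(\tilde x,\tilde y):=(1-\theta)(\tilde x,\tilde y)+\theta\,(X(u),Y(u)).$$

**Step 4.** Compute $w=Y(\mu)$ and $v=\mu-\alpha(\nabla g(w)-\nabla g(b))$. If
$$J_\rho(\tilde x,\tilde y)-h_\rho(v)+\langle v,w\rangle\le\tfrac\rho8\|A\tilde x-\tilde y\|^2,\tag{3.4}$$
set $x_n=\tilde x$, increase $n$ by one and go to Step 2. Otherwise replace $\alpha$ by $\alpha/4$ and go to Step 3.

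---

**Remark 1.** Step 3 is Nesterov's accelerated method with primal averaging [20], applied to a doubly smoothed dual function as in [21]. Restarting with a new smoothing centre appears in [22]. The specific ingredient here is the Armijo-type rule (3.4) for $\alpha$. By the optimality condition for $Y(\mu)$, the vector $v$ is normal to $Q$ at $w$. The left side of (3.4) is therefore an exact duality gap for $J_\rho$, obtained without $P_Q$.

We measure cost by the number of Bregman projections, including those in rejected trials. Each is accompanied by a bounded number of evaluations of $A$, $A^*$, $f$, $g$ and the gradient maps. If the algorithm stops in Step 1, then $x_1=x^\dagger$. In the lemmas below we assume that it does not.

**Lemma 5.** *Step 3 ends after at most $c\sqrt{\rho/\alpha}$ projections, with $(\tilde x,\tilde y)\in C\times Q$ and*
$$\Theta(\mu)\ge J_\rho(\tilde x,\tilde y)-\tfrac\rho{16}\|A\tilde x-\tilde y\|^2.\tag{3.5}$$

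**Proof.** By Lemma 1(ii), (3.3) holds when $\tau\le1/L_\alpha$. Thus $\tau\ge1/(2L_\alpha)$ throughout, and there are at most $\log_2(2L_\alpha)$ halvings. Each update increases $\sqrt S$ by at least $a/(2\sqrt{S+a})=\sqrt\tau/2$. So there are at most $1+\sqrt{56\rho L_\alpha}$ updates. Each pass uses four projections and $L_\alpha\le c/\alpha$, which proves the cost bound.

Let $a_i,u_i$ be the values used in the updates made so far, and put
$$\Psi(\lambda):=\sum_ia_i\big[\Theta(u_i)+\langle\nabla\Theta(u_i),\lambda-u_i\rangle\big]-\tfrac12\|\lambda\|^2=\max\Psi-\tfrac12\|\lambda-\nu\|^2 .$$
We claim that $\max\Psi\le S\,\Theta(\mu)$. This is clear at the start. Mark updated quantities by $+$ and write $G=\nabla\Theta(u)$. The induction hypothesis, concavity and (3.3) give
$$\begin{aligned}
\max\Psi^+&=\max\Psi+a\big[\Theta(u)+\langle G,\nu-u\rangle\big]+\tfrac{a^2}2\|G\|^2\\
&\le S\big[\Theta(u)+\langle G,\mu-u\rangle\big]+a\big[\Theta(u)+\langle G,\nu-u\rangle\big]+\tfrac{a^2}2\|G\|^2\\
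&=S^+\big[\Theta(u)+\tfrac\tau2\|G\|^2\big]\le S^+\Theta(\mu^+).
\end{aligned}$$

Since $D_g\ge0$, we also have
$$\Theta(u)+\langle\nabla\Theta(u),\lambda-u\rangle\ge F(X(u))+\langle\lambda,AX(u)-Y(u)\rangle-\tfrac1{2\rho}\|\lambda\|^2 .$$
The pair $(\tilde x,\tilde y)$ is the average of the points $(X(u_i),Y(u_i))\in C\times Q$ with weights $a_i/S$. By convexity of $F$,
$$\Theta(\mu)\ge\max_\lambda\Big\{F(\tilde x)+\langle\lambda,A\tilde x-\tilde y\rangle-\tfrac12\big(\tfrac1\rho+\tfrac1S\big)\|\lambda\|^2\Big\}
=F(\tilde x)+\frac{\rho S}{2(\rho+S)}\|A\tilde x-\tilde y\|^2 .$$
As $S\ge7\rho$, (3.5) follows. □

We compare the iterates with exact penalized solutions. For $n\ge1$ let $\rho_n=4^{n-1}$, let $\bar x_n$ minimize $F+\frac{\rho_n}2\operatorname{dist}(A\cdot,Q)^2$ over $C$, and put
$$\bar y_n:=P_QA\bar x_n,\quad s_n:=A\bar x_n-\bar y_n,\quad r_n:=\|s_n\|,\quad t_n:=\sqrt{\rho_n}\,r_n,$$
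$$V_n:=J_{\rho_n}(\bar x_n,\bar y_n),\qquad e_n:=\big(F^\dagger-F(\bar x_n)\big)^{1/2}.$$
The last quantity is well defined because $F(\bar x_n)\le V_n\le F^\dagger$.

**Lemma 6.** *For all $n\ge1$, $(x,y)\in C\times Q$ and $\lambda\in H_2$, we have $r_n>0$ and*
$$J_{\rho_n}(x,y)-V_n\ge\tfrac{\delta_1}2\|x-\bar x_n\|^2+\tfrac{\rho_n}2\|Ax-y-s_n\|^2,\tag{3.6}$$
$$h_{\rho_n}(\lambda)-\langle\lambda,\bar y_n\rangle\le V_n-\tfrac1{2L}\|\nabla h_{\rho_n}(\lambda)-\bar y_n\|^2,\tag{3.7}$$
$$t_n^2+\tfrac{\delta_1}2\|\bar x_n-x^\dagger\|^2\le e_n^2\le F^\dagger,\tag{3.8}$$
$$\tfrac14r_n\le r_{n+1}\le r_n,\qquad\tfrac12t_n\le t_{n+1}\le2t_n,\qquad\sqrt{\delta_1}\,\|\bar x_{n+1}-\bar x_n\|\le t_{n+1}.\tag{3.9}$$

**Proof.** The optimality conditions say that $\bar x_n=X(\rho_ns_n)$ and that $s_n$ is normal to $Q$ at $\bar y_n$. If $r_n=0$, then $x_1=X(0)=\bar x_n\in\Gamma$, which was excluded.

Strong convexity and normality give, respectively,
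$$F(x)+\rho_n\langle s_n,A(x-\bar x_n)\rangle\ge F(\bar x_n)+\tfrac{\delta_1}2\|x-\bar x_n\|^2,$$
$$\|Ax-y\|^2\ge r_n^2+2\langle s_n,A(x-\bar x_n)\rangle+\|Ax-y-s_n\|^2 .$$
Together they prove (3.6). Taking $(x,y)=(x^\dagger,Ax^\dagger)$ and using $F\ge0$ gives (3.8).

For every $\lambda'$,
$$h_{\rho_n}(\lambda')-\langle\lambda',\bar y_n\rangle\le F(\bar x_n)+\langle\lambda',s_n\rangle-\tfrac1{2\rho_n}\|\lambda'\|^2\le V_n .$$
Choose $\lambda'=\lambda+L^{-1}(\nabla h_{\rho_n}(\lambda)-\bar y_n)$ and apply Lemma 1(ii) to obtain (3.7).

Finally, Lemma 1(i) and the normality of $s_n$ and $s_{n+1}$ yield
$$\begin{aligned}
\delta_1\|\bar x_{n+1}-\bar x_n\|^2&\le-\rho_n\langle4s_{n+1}-s_n,A\bar x_{n+1}-A\bar x_n\rangle\\
&\le-\rho_n\langle4s_{n+1}-s_n,s_{n+1}-s_n\rangle\le\rho_n(4r_{n+1}-r_n)(r_n-r_{n+1}).
\end{aligned}$$
The last two factors have a nonnegative product and sum $3r_{n+1}>0$. So both are nonnegative, and their product is at most $\frac94r_{n+1}^2$. This proves (3.9). □

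The next lemma is the central estimate. It shows that only the behaviour of $g$ at the scale $t_n$ matters.

**Lemma 7.** *At stage $n\geq 2$, the test (3.4) is passed whenever*
$$\alpha D_g(y,b)\le t_n^2/64\qquad\text{for all }y\in B\big(\bar y_n,\sqrt{2L}\,t_n\big).\tag{3.10}$$

**Proof.** We drop the indices $n$ and $\rho$. Put
$$R=\sqrt{2L}\,t,\quad\eta=t^2/64,\quad\tilde s=A\tilde x-\tilde y,\quad\tilde J=J(\tilde x,\tilde y),\quad z=\nabla h(\mu),\quad\zeta=\mu-v .$$
The affine function $\ell(y):=\alpha D_g(w,b)+\langle\zeta,y-w\rangle$ is the tangent of $\alpha D_g(\cdot,b)$ at $w$, and so lies below it. Maximizing $\ell$ over the ball in (3.10) gives
$$\ell(\bar y)+R\|\zeta\|\le\eta.\tag{3.11}$$
By the definition of $\Theta$, for every $y\in H_2$,
$$\Theta(\mu)=h(\mu)-\langle\mu,y\rangle+\ell(y)+\langle v,y-w\rangle.\tag{3.12}$$
Take $y=\bar y$, for which the last term is nonpositive. With (3.5), (3.7) and (3.11), this gives
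$$\tilde J-V+\tfrac1{2L}\|z-\bar y\|^2+R\|\zeta\|\le\beta:=\eta+\tfrac\rho{16}\|\tilde s\|^2.\tag{3.13}$$

By (3.6) and (3.13),
$$\|\tilde s-s\|^2\le\tfrac1{32}r^2+\tfrac18\|\tilde s\|^2 .$$
If $\|\tilde s\|<r/2$, the left side exceeds $r^2/4$ and the right side is below $r^2/16$. Hence $r\le2\|\tilde s\|$. It follows that $\|\tilde s-s\|\le\|\tilde s\|/2$, and so $\|\tilde s\|\le2r$. Consequently
$$\beta\le\tfrac\rho8\|\tilde s\|^2\le\tfrac12t^2=\frac{R^2}{4L}.$$
Now (3.13) gives $\|z-\bar y\|\le R/\sqrt2$ and $\frac L2\|\zeta\|\le R/8$. By (3.11),
$$\ell(z)+\tfrac L2\|\zeta\|^2\le\ell(\bar y)+\|\zeta\|\big(\|z-\bar y\|+\tfrac L2\|\zeta\|\big)\le\eta .$$
Lemma 1(ii), (3.12) with $y=z$, and (3.5) then yield
$$\begin{aligned}
h(v)-\langle v,w\rangle&\ge h(\mu)-\langle\zeta,z\rangle-\tfrac L2\|\zeta\|^2-\langle v,w\rangle\\
&=\Theta(\mu)-\ell(z)-\tfrac L2\|\zeta\|^2\ge\tilde J-\beta\ge\tilde J-\tfrac\rho8\|\tilde s\|^2 .
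\end{aligned}$$
This is (3.4). □

**Lemma 8.** *Let $\omega$ satisfy (3.1), and put $W_n:=\sqrt{\omega(t_n)}/r_n$. Every $x_n$ is well defined, lies in $C$, and satisfies*
$$\sqrt{\delta_1}\,\|x_n-\bar x_n\|\le\sqrt L\,t_n,\qquad\operatorname{dist}(Ax_n,Q)\le2Lr_n.\tag{3.14}$$
*Moreover, $W_n\ge\sqrt{\delta_2/2}$, and stage $n\ge2$ uses at most $cW_n$ projections.*

**Proof.** Since $0<t_n\le\sqrt{F^\dagger}$, the ball $\mathcal B$ contains two points at distance $t_n$. Thus $\omega(t_n)/t_n^2\ge\delta_2/2$, which gives the lower bound on $W_n$.

For $n=1$ we have $\|x_1-\bar x_1\|=\|X(0)-X(s_1)\|\le\|A\|r_1/\delta_1$, and (3.14) follows.

Let $n\ge2$ and assume (3.14) for $n-1$. Since $\|A\|\le\sqrt{L\delta_1}$, (3.9) and (3.8) give
$$\|b-\bar y_n\|\le\sqrt L\big(\sqrt L\,t_{n-1}+t_n\big)+r_n\le4Lt_n,$$
$$\|\bar y_n-Ax^\dagger\|\le\big(1+\sqrt{2L}\big)e_n\le3L\sqrt{F^\dagger}.$$
Hence $b$ and the ball in (3.10) lie in $\mathcal B$. On that ball,
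$$D_g(y,b)\le\omega(6Lt_n)\le36L^2\omega(t_n).$$
By Lemma 7, the test is passed once $1/\alpha\ge2304L^2\omega(t_n)/t_n^2$. So the stage ends, and its last value of $\alpha$ satisfies $1/\alpha\le c\,\omega(t_n)/t_n^2$. The cost bounds of Lemma 5 for $\alpha=1,\frac14,\dots$ form a geometric progression. Their sum is at most $c\sqrt{\rho_n\omega(t_n)}/t_n=cW_n$.

Consider the accepted trial and put $\tilde s=Ax_n-\tilde y$. Normality of $v$ and (3.7) give $h_{\rho_n}(v)-\langle v,w\rangle\le V_n$. Hence (3.4) and (3.6) imply
$$\delta_1\|x_n-\bar x_n\|^2+\rho_n\|\tilde s-s_n\|^2\le\tfrac{\rho_n}4\|\tilde s\|^2 .$$
Therefore $\|\tilde s\|\le2r_n$ and $\delta_1\|x_n-\bar x_n\|^2\le t_n^2$, which proves (3.14). □

We can now prove the main convergence result.

**Theorem 1.** *Assume (B1)–(B3). Then Algorithm 1 either stops at $x_1=x^\dagger$ or generates a sequence in $C$ that converges strongly to $x^\dagger=\Pi_\Gamma^fx_0$.*

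*For $N\ge2$, let $\hat x_N$ be the last iterate obtained within a total of $N$ Bregman projections. For every smoothness modulus $\omega$ and margin modulus $m$ satisfying (3.1) and (3.2),*
$$\|\hat x_N-x^\dagger\|\le c\,\varepsilon_N,\qquad\operatorname{dist}(A\hat x_N,Q)\le c\,m(\varepsilon_N^2)=\frac{c\sqrt{\omega(\varepsilon_N)}}N=o(1/N).$$
*Here $\varepsilon_N$ solves (1.2), and $c$ depends only on $\|A\|$, $\delta_1$ and $\delta_2$.*

**Proof.** Suppose that the algorithm does not stop. Suitable moduli exist by Lemma 4. By (3.8) and (3.14),
$$\|x_n-x^\dagger\|\le c\,e_n.\tag{3.15}$$
Applying (3.2) at $\bar x_n$ gives
$$m(e_n^2)\le r_n\le\sqrt{F^\dagger/\rho_n}.\tag{3.16}$$
Thus $e_n\to0$ and $x_n\to x^\dagger$.

Since $t_{n+1}\le2t_n$, Definition 2 and (2.1) give
$$\frac{\omega(t_{n+1})}{t_{n+1}^2}\ge\frac{\omega(2t_n)}{4t_n^2}\ge\frac{\omega(t_n)}{2t_n^2},\qquad\omega(t_{n+1})\le4\omega(t_n).$$
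Together with $W_n^2=\rho_n\omega(t_n)/t_n^2$ and $r_{n+1}\ge r_n/4$, this shows that
$$\sqrt2\,W_n\le W_{n+1}\le8W_n .$$
By Lemma 8, computing $x_1,\dots,x_{n+1}$ therefore takes at most $c_1W_n$ projections in total. Here $c_1\ge1$ depends only on $\|A\|$, $\delta_1$ and $\delta_2$.

Let $\hat x_N=x_n$. Computing $x_{n+1}$ takes more than $N$ projections, so $t_n\le e_n$ and (3.16) give
$$N\le c_1\frac{\sqrt{\omega(e_n)}}{r_n}\le c_1\mathcal N(e_n).$$
By (2.1), $e_n\le c_1\varepsilon_N$. The first inequality then gives $r_n\le c_1^2\sqrt{\omega(\varepsilon_N)}/N$. Both estimates now follow from (3.15) and (3.14). □

### 3.2. Optimality of the rate

An *$N$-query method* knows $A,C,f,g,x_0,\omega,m$ and $N$, but not $Q$. It evaluates $\Pi_Q^g$ at no more than $N$ points and returns a point $\hat x\in H_1$. Its queries and output are arbitrary measurable functions of the earlier answers and of a random seed. All other computation is free.

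**Theorem 2.** *Let $\omega$ be a smoothness modulus with $\omega(t)\ge t^2$ for all $t$ and $\omega(t)/t\to0$ as $t\downarrow0$. Put $H_1=C=\ell^2$, $H_2=\ell^2\times\ell^2$, $Ax=(x,0)$, $f=\frac12\|\cdot\|^2$, $x_0=0$, and*
$$g(y',y''):=\frac15\Big(\frac12\|y'\|^2+\frac12\|y''\|^2+\int_0^{\|y'\|}\frac{\omega(t)}t\,dt\Big).$$
*Then $g$ satisfies (B3) with $\delta_2=1/5$, its gradient is uniformly continuous, and (3.1) holds on all of $H_2$.*

*Let $m$ be any margin modulus, and let $N$ be sufficiently large in terms of $\omega$ and $m$. For every $N$-query method there is a compact convex set $Q$, satisfying (B1) and (3.2), such that with probability at least $1/2$*
$$\|\hat x-x^\dagger\|\ge\frac{\varepsilon_N}{160}\qquad\text{and}\qquad\operatorname{dist}(A\hat x,Q)\ge\frac{m(\varepsilon_N^2)}{6400}.$$

**Proof.** We divide the argument into four claims.

**Claim 1.** *The kernel has the stated properties.*

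Put $\varpi(t)=\omega(t)/t$. The integral term is convex in $y'$, with gradient $G(y')=\varpi(\|y'\|)y'/\|y'\|$ and $G(0)=0$. For distinct $u,u'\in\ell^2$, let $a=\|u\|\ge a'=\|u'\|$ and $t=\|u-u'\|\le2a$. Since $\varpi$ is nondecreasing and $\varpi(t)/t$ is nonincreasing,
$$\|G(u)-G(u')\|\le\frac{\varpi(a)}at+\Big(\varpi(a')-\frac{a'}a\varpi(a)\Big)\le2t\frac{\varpi(a)}a\le4\varpi(t),$$
where $\varpi(0):=0$. As $t\le\varpi(t)$, we obtain
$$\|\nabla g(y)-\nabla g(z)\|\le\varpi(\|y-z\|).$$
Hence $D_g(y,z)\le\omega(\|y-z\|)$. The other properties are immediate.

We now define the hard sets. Put
$$R=\frac{\varepsilon_N}{40},\qquad\kappa_0=\frac{\omega(R)}{R^2},\qquad\Lambda=\sqrt{\kappa_0/8},\qquad d=3N,\qquad\sigma=\frac\Lambda{6N+1}.$$
By (2.1), $\mathcal N(R)\ge40N$. Therefore
$$\sigma R\ge\frac{\sqrt{\omega(R)}}{20N}\ge2m(R^2).\tag{3.17}$$
Once $\varepsilon_N\le1$, we also have $\sigma\le40\,m(\varepsilon_N^2)/\varepsilon_N\le40\,m(1)\varepsilon_N$. So $\sigma\le1$ for large $N$.

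Take $a_i$ and $\pi_i$ from Lemma 2. Let $E\subset\ell^2$ be an orthogonal sum of subspaces $E_i^\pm$, $0\le i\le d$, each of dimension $M=16(d+1)(2N+1)$. Let $T$ act on $E_i^\pm$ as multiplication by $\pm\sqrt{a_i}$. Fix $x^*\in E$ whose components $x_i^\pm$ satisfy $\|x_i^\pm\|^2=R^2\pi_i/2$, so that $\|x^*\|=R$. For an orthogonal map $U$ of $E$, define
$$Q_U:=\big\{\big(Uv,\,UT(v-x^*)\big):v\in E,\ \|v\|\le R\big\}.$$

**Claim 2.** *Each $Q_U$ satisfies (B1) and (3.2).*

Since $T$ is invertible, $\Gamma=\{Ux^*\}$ and $x^\dagger=Ux^*$. For $x\in\ell^2$ and $v\in E$, the inequality $\sigma\le1$ gives
$$\|x-Uv\|^2+\|T(v-x^*)\|^2\ge\sigma^2\big(\|x-Uv\|^2+\|Uv-x^\dagger\|^2\big)\ge\tfrac{\sigma^2}2\|x-x^\dagger\|^2 .$$
Hence
$$\operatorname{dist}(Ax,Q_U)\ge\tfrac\sigma2\|x-x^\dagger\|.\tag{3.18}$$
Suppose that $s:=F^\dagger-F(x)=\frac12(R^2-\|x\|^2)>0$. Then $s\le R^2$ and $s\le R\|x-x^\dagger\|$. By (3.17) and (3.18),
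$$\operatorname{dist}(Ax,Q_U)\ge\frac{\sigma s}{2R}\ge s\,\frac{m(R^2)}{R^2}\ge m(s).$$

**Claim 3.** *Let $5\nabla g(y)=(\xi',\xi'')$, $\eta'=U^{-1}P_E\xi'$ and $\eta''=U^{-1}P_E\xi''$. Then $\Pi^g_{Q_U}y=(Uv,UT(v-x^*))$, where*
$$v=(\kappa I+T^2)^{-1}\big(T^2x^*+\eta'+T\eta''\big)\quad\text{for some }\kappa\ge\kappa_0.\tag{3.19}$$

Indeed, $v$ is the unique minimizer over $\{v\in E:\|v\|\le R\}$ of
$$\tfrac12\|v\|^2+\int_0^{\|v\|}\varpi(t)\,dt+\tfrac12\|T(v-x^*)\|^2-\langle\eta'+T\eta'',v\rangle .$$
In particular, $v$ is a continuous function of $(\eta',\eta'')$ alone. If $v\ne0$, the optimality condition is (3.19) with
$$\kappa=1+\omega(\|v\|)/\|v\|^2+\vartheta,$$
where $\vartheta\ge0$ is the multiplier of the ball constraint. Since $\|v\|\le R$, we have $\kappa\ge\kappa_0$. If $v=0$, then (3.19) holds with $\kappa=\kappa_0$.

**Claim 4.** *For Haar-distributed $U$, every deterministic $N$-query method satisfies $\|\hat x-x^\dagger\|\ge R/4$ with probability at least $1/2$.*

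We may assume that exactly $N$ queries are made. By Claim 3, each query is simulated by two backward steps, giving $\eta'$ and $\eta''$, and two forward steps, applied to $v$ and $T(v-x^*)$. One last backward step gives $\hat v:=U^{-1}P_E\hat x$, and $\|\hat x-x^\dagger\|\ge\|\hat v-x^*\|$.

Use the realization of Lemma 3. Let $Z_i^\pm$ be the span of the components of $\chi_1,\dots,\chi_{2N+1}$ in $E_i^\pm$. The sum $Z$ of these spaces is invariant under every function of $T$. Let $\kappa_j$ be the value of $\kappa$ at query $j$, and put
$$q_j(a)=\prod_{k=1}^j(1+a/\kappa_k),\qquad K_j=\big\{P(T)\,q_j(T^2)^{-1}x^*:\deg P\le3j,\ P(0)=0\big\}.$$
These are increasing subspaces, with $K_0=\{0\}$.

We show by induction that after $j$ queries all the vectors $b_k$ of Lemma 3 lie in $K_j+Z$. If this holds for $j$, then Lemma 3 puts the next $\eta'$ and $\eta''$ in $K_j+Z$. By (3.19),
$$v\in P(T)\,q_{j+1}(T^2)^{-1}x^*+Z\quad\text{with }P(0)=0,\ \deg P\le3j+2 .$$
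Thus both $v$ and $T(v-x^*)$ lie in $K_{j+1}+Z$, which completes the induction.

It follows that $\hat v\in K_N+Z$, and so
$$x^*-\hat v\in P(T)\,q_N(T^2)^{-1}x^*+Z\quad\text{with }P(0)=1,\ \deg P\le3N.\tag{3.20}$$

Each $Z_i^\pm$ is a uniformly distributed subspace of $E_i^\pm$ of dimension $2N+1$. Hence
$$\mathbb E\|P_{Z_i^\pm}x_i^\pm\|^2=\frac{2N+1}M\|x_i^\pm\|^2 .$$
By Markov's inequality and a union bound, the inequalities
$$\operatorname{dist}(x_i^\pm,Z_i^\pm)^2\ge\tfrac34\|x_i^\pm\|^2$$
hold for all $i$ and both signs with probability at least $1-8(d+1)(2N+1)/M=1/2$. This event does not involve $P$ or the $\kappa_j$.

Write the even part of the polynomial in (3.20) as $P_0(t^2)$. Then $P_0(0)=1$ and $\deg P_0\le2N$. On the above event, Jensen's inequality and Lemma 2 give
$$\begin{aligned}
\|x^*-\hat v\|^2&\ge\frac34R^2\sum_i\pi_i\frac{P(\sqrt{a_i})^2+P(-\sqrt{a_i})^2}{2q_N(a_i)^2}\\
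&\ge\frac34R^2\Big(\sum_i\pi_i\frac{|P_0(a_i)|}{q_N(a_i)}\Big)^2\ge\frac{27}{256}R^2>\frac{R^2}{16}.
\end{aligned}$$
This proves Claim 4.

For a randomized method, apply Claim 4 to each value of the seed. By Fubini's theorem, there is a fixed $U$ for which $\|\hat x-x^\dagger\|\ge R/4=\varepsilon_N/160$ with probability at least $1/2$. On this event, (3.18), (3.17) and (2.1) give
$$\operatorname{dist}(A\hat x,Q_U)\ge\frac{\sigma R}8\ge\frac{\sqrt{\omega(R)}}{160N}\ge\frac{\sqrt{\omega(\varepsilon_N)}}{6400N}=\frac{m(\varepsilon_N^2)}{6400}.\qquad\square$$

**Remark 2.** These instances satisfy (A1)–(A4) of [6]. They have $\|A\|=\delta_1=1$ and $\delta_2=1/5$, so Theorems 1 and 2 match up to absolute constants. Theorem 2 does not say that every kernel with modulus $\omega$ is equally hard, or that a single set $Q$ is hard for all $N$.

**Corollary 1.** *Assume (B1)–(B3). Let $\nabla g$ be $(p-1)$-Hölder on bounded sets, where $1<p\le2$. Suppose that, for some $K>0$ and $\gamma\in(0,1]$,*
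$$F^\dagger-F(x)\le K\operatorname{dist}(Ax,Q)^\gamma\qquad(x\in C).\tag{3.21}$$
*Then*
$$\|\hat x_N-x^\dagger\|=O\big(N^{-2\gamma/(4-p\gamma)}\big),\qquad\operatorname{dist}(A\hat x_N,Q)=O\big(N^{-4/(4-p\gamma)}\big).$$
*For each $p\in(1,2]$ there is such a kernel for which no $N$-query method improves either order in the worst case over the sets $Q$ satisfying (B1) and (3.21). Without the Hölder assumption, the upper bounds hold with $p=1$.*

**Proof.** Take $m(s)=(s/K)^{1/\gamma}$. Apply Theorem 1 with $\omega$ a multiple of $t^p$, and Theorem 2 with $\omega(t)=t^p+t^2$. In the latter case, Claim 1 shows that $\nabla g$ is $(p-1)$-Hölder on bounded sets. In both cases, $\mathcal N(\varepsilon)$ has order $\varepsilon^{p/2-2/\gamma}$ as $\varepsilon\downarrow0$. □

## 4. Examples

**Example 1** (Sufficient conditions for (3.21)). Suppose that a Lagrange multiplier exists, that is, $x^\dagger=X(\lambda^\dagger)$ for some $\lambda^\dagger$ normal to $Q$ at $Ax^\dagger$. This holds, for instance, if $0\in\operatorname{int}(Q-A(C))$ [15]. For $x\in C$,
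$$F^\dagger-F(x)\le\langle\lambda^\dagger,Ax-Ax^\dagger\rangle\le\langle\lambda^\dagger,Ax-P_QAx\rangle\le\|\lambda^\dagger\|\operatorname{dist}(Ax,Q).$$
So (3.21) holds with $\gamma=1$, and Corollary 1 gives the following rates.

| Kernel $g$ | Distance to $x^\dagger$ | Residual |
|---|---|---|
| $\nabla g$ Lipschitz on bounded sets | $O(N^{-1})$ | $O(N^{-2})$ |
| $\nabla g$ $\frac12$-Hölder on bounded sets | $O(N^{-4/5})$ | $O(N^{-8/5})$ |
| (B3) only | $O(N^{-2/3})$ | $O(N^{-4/3})$ |

The first two rows are optimal in the worst case. Letting $p\downarrow1$ shows that the worst-case exponents in the last row cannot be increased, even for the kernels allowed in [6].

Next, let $f$ be bounded on bounded sets, and suppose that the error bound $\operatorname{dist}(x,\Gamma)\le K'\operatorname{dist}(Ax,Q)^\gamma$ holds on the bounded set $\{x\in C:F(x)\le F^\dagger\}$. Then (3.21) holds with the same $\gamma$. Indeed, $F^\dagger-F(x)\le F(P_\Gamma x)-F(x)$, and $F$ is Lipschitz on bounded sets.

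**Example 2** (The line search of [6] need not terminate). Let $H_1=H_2=Q=\mathbb R^2$, $A=I$ and $g(y)=\frac12\|y\|^2+81\|y\|^{3/2}$. Let $\Omega=\{(a,b):b\ge a^2\}$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\min\{t^2,1\}$, and define $f$ through its conjugate
$$f^*=\tfrac12\operatorname{dist}(\cdot,\Omega)^2+\psi(\|\cdot\|).$$
This function is strictly convex and supercoercive, with $2$-Lipschitz gradient. Hence $f$ is finite, continuously differentiable and $\frac12$-strongly convex, and $\nabla f(0)=0$. Both kernels satisfy the hypotheses of [6].

For $0<\alpha\le1$, let $\beta\in[\alpha/3,\alpha]$ solve $\beta+2\beta^3=\alpha$. Then $P_\Omega(\alpha,0)=(\beta,\beta^2)$, so
$$z(\alpha):=\nabla f^*(\alpha,0)=\big(2\beta^3+\tfrac13\alpha^3,\,-\beta^2\big).$$
Let $C=\{x:\langle x-z(1),(1,0)\rangle\ge0\}$, so that $\Pi_C^f0=z(1)$.

Start Algorithm 1 of [6] at $x_0=x_1=0$ with initial trial step $1$. Its trial point for the step size $\alpha$ is $z(\alpha)$, and its line search requires
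$$\alpha\big(D_f(z(\alpha),0)+D_g(z(\alpha),0)\big)\le\tau D_f(z(\alpha),0)$$
for a fixed $\tau<1$. However,
$$D_f(z(\alpha),0)\le\langle\nabla f(z(\alpha)),z(\alpha)\rangle\le\tfrac73\alpha^4,\qquad\alpha D_g(z(\alpha),0)\ge81\alpha\beta^3\ge3\alpha^4 .$$
Every trial step is therefore rejected. The termination argument in [6, Lemma 5] treats the trial point as independent of the step size. Theorem 1 above applies to this pair of kernels for every consistent SFP.

## 5. Conclusion

Under (B1)–(B3), Algorithm 1 converges strongly to $\Pi_\Gamma^fx_0$ at the rate (1.2), using only Bregman projections and no constants of the problem. For the kernels of Theorem 2, no deterministic or randomized method has a better worst-case order. The analysis does not cover inconsistent problems, kernels that are not strongly convex, or kernels with restricted domain such as the entropy.

## References

[1] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms 1994;8:221–39.

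[2] Byrne C. Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems 2002;18:441–53.

[3] López G, Martín-Márquez V, Wang F, Xu HK. Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Problems 2012;28:085004.

[4] Schöpfer F, Schuster T, Louis AK. An iterative regularization method for the solution of the split feasibility problem in Banach spaces. Inverse Problems 2008;24:055008.

[5] Lorenz DA, Schöpfer F, Wenger S. The linearized Bregman method via split feasibility problems: analysis and generalizations. SIAM J Imaging Sci 2014;7:1237–62.

[6] Liu L, Li S, Tan B. Strong convergence of Bregman projection algorithms for solving split feasibility problems. Commun Nonlinear Sci Numer Simul 2025;140:108374.

[7] Pischke N, Kohlenbach U. Effective rates for iterations involving Bregman strongly nonexpansive operators. Set-Valued Var Anal 2024;32.

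[8] Pinto P, Pischke N. On Dykstra's algorithm with Bregman projections. Oberwolfach Preprint 2024-04.

[9] Chambolle A, Pock T. A first-order primal-dual algorithm for convex problems with applications to imaging. J Math Imaging Vision 2011;40:120–45.

[10] Beck A, Teboulle M. A fast dual proximal gradient algorithm for convex minimization and applications. Oper Res Lett 2014;42:1–6.

[11] Tran-Dinh Q. Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. arXiv:1711.01367.

[12] Mirciu DE, Benning M, Resmerita E. Primal-dual methods and acceleration for Morozov and equality constrained regularization. arXiv:2608.27106.

[13] Song W, Shi X, Jiang R. Sharp regularization bounds for simple bilevel optimization: a value function approach. arXiv:2612.28016.

[14] Pokutta S. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

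[15] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Springer; 2017.

[16] Nemirovsky AS. Information-based complexity of linear operator equations. J Complexity 1992;8:153–75.

[17] Chewi S, de Dios Pont J, Li J, Lu C, Narayanan S. Query lower bounds for log-concave sampling. arXiv:2304.02599.

[18] Shamir O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

[19] Flemming J. Existence of variational source conditions for nonlinear inverse problems in Banach spaces. J Inverse Ill-Posed Probl 2018;26:277–86.

[20] Nesterov Y. Smooth minimization of non-smooth functions. Math Program 2005;103:127–52.

[21] Devolder O, Glineur F, Nesterov Y. Double smoothing technique for large-scale linearly constrained convex optimization. SIAM J Optim 2012;22:702–27.

[22] Tran-Dinh Q, Alacaoglu A, Fercoq O, Cevher V. An adaptive primal-dual framework for nonsmooth convex minimization. arXiv:1808.04648.
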